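# Missing at Random Does Not Lower the Minimax Error of Gaussian Means and Correlations in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for incomplete data often assume that cells are missing at random (MAR). We show that in high dimensions this assumption gives no first-order minimax advantage over arbitrary missingness, even for normal data. Consider $n$ rows from a $p$-variate normal law with variances at most 1 and no other restriction. Each cell is outlying with probability at most $\varepsilon\to0$, where $\varepsilon=0$ is allowed. Put $L=-\log(\varepsilon+1/n)$, and let $p/L\to\infty$ with $\log\log p=o(\log n)$.

If every pair of cells is observed with probability at least $1-\gamma$ whatever the values in the row, the minimax entrywise error is asymptotic to $\Lambda/\sqrt{8L}$ for means and to $\Lambda/(2L)$ for covariances and correlations, where $\Lambda=-\log(1-\gamma)$. If this bound holds only on average, the error tends to $\Phi^{-1}((1+\gamma)/2)$ for means and to $\sin(\pi\gamma/2)$ for correlations. These values are the same under MAR as under arbitrary mechanisms.

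Each lower bound uses a single MAR mechanism, which may be known to the statistician. For $p\ge L^7$ it can be one that inspects the cells one at a time. The critical dimension is of order $L$: for $p\le cL$, MAR permits polynomial rates.

## 1 Introduction

Large data matrices tend to contain both missing and outlying cells. Once the dimension $p$ is large, few rows are free of either (Alqallaf et al., 2009), so means and covariances have to be estimated from imperfect rows. The cellRCov estimator of Centofanti et al. (2025) was designed for this task. Its authors regard missing cells as the easier problem, since their positions are known, and they allow any mechanism that is missing at random (MAR). Their theory concerns complete data in fixed dimension, and their simulations delete cells completely at random (MCAR). This leaves open what any estimator can achieve with outliers, MAR cells and many variables together.

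Under MCAR much is known. Danilov et al. (2012) proved consistency of robust scatter estimators, and Lounici (2014) and Cai and Zhang (2016) obtained high-dimensional rates. Each covariance can be estimated at rate $n^{-1/2}$ as soon as its two variables are observed together in a fixed fraction of the rows.

Under MAR, missingness may depend on the observed cells. The mechanism then factors out of the likelihood (Rubin, 1976), so in a correct parametric model one expects parametric rates. Complete-data rates have even been obtained nonparametrically, up to logarithms and under a positivity condition (Zou et al., 2026).

When cells are missing not at random (MNAR), estimation is far harder. Without restrictions one can only bound the parameters (Manski, 2003). When observation probabilities are bounded below, normal parameters are identified through the tails. Ma et al. (2024) found the rate $1/\sqrt{\log n}$ for a mean, and Verchand et al. (2026) found the rate $1/\log n$ for a covariance matrix, along with the dependence on dimension. Related lower bounds appear in Diakonikolas et al. (2026) and in the preprint arXiv:2612.36050.

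Some weaknesses of MAR are known as well.

- Robins and Ritov (1997) found a curse of dimensionality in nonparametric models. There, knowing the mechanism restores the rate $n^{-1/2}$.
- An MNAR model has an MAR counterpart with the same fit (Gill et al., 1997; Molenberghs et al., 2008), but the counterpart generally leaves the parametric family.
- Ma et al. (2024) give a discrete MAR model that is not identified. Two of its variables are never observed together.

The main contribution of this paper is that MAR loses its entire minimax advantage inside the normal model, although every pair of variables is observed together in a fixed fraction of the rows. That fraction may be 99%. Without outliers it suffices that $p$ grows faster than $\log n$. We determine the minimax entrywise errors with their exact constants, and they equal those under MNAR. To our knowledge, the constants for the logarithmic rates are new under MNAR too. These are worst-case results. In the least favorable distributions complete rows are rare, and the condition number grows, though at most like $(\log n)^5$.

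Section 2 describes the model, an estimator, and the least favorable distributions. Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Missing and outlying cells

A clean row is $X\sim N_p(\mu,\Sigma)$, where $p\ge2$ and $\Sigma$ is positive definite with diagonal entries at most 1. Its correlation matrix is $\rho$. The set of observed cells is $R\subset\{1,\dots,p\}$, and the *mechanism* is $\pi_r(x)=\mathbb P(R=r\mid X=x)$. We compare three nested classes.

- **MNAR** contains all mechanisms.
- **MAR** contains those for which each $\pi_r(x)$ is a function of $x_r$ alone.
- **SEQ** contains the sequential mechanisms. Cells are inspected one at a time. Whether to stop, and which cell to inspect next, depends only on the cells inspected so far and on independent randomization. Uninspected cells are missing.

Sequential mechanisms are MAR. They are the randomized monotone mechanisms of Robins and Gill (1997).

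Fix $\gamma\in(0,1)$. We impose either *uniform positivity*,
$$\mathbb P(\{j,k\}\subset R\mid X=x)\ge1-\gamma\quad\text{for all }j,k,x,\tag{1}$$
or the weaker *average positivity*,
$$\mathbb P(\{j,k\}\subset R)\ge1-\gamma\quad\text{for all }j,k.\tag{2}$$

Let $X^*$ be $X$ with its missing cells replaced by NA. The data are $n$ independent copies of a vector $Z$ with
$$\mathbb P(Z_j\ne X_j^*)\le\varepsilon\quad\text{for all }j.$$
The contamination may have any dependence structure, so this covers cellwise outliers, casewise outliers, and both together. By *casewise contamination* we mean that the law $Q$ of $X^*$ is replaced by $(1-\varepsilon)Q+\varepsilon H$ for some law $H$. Throughout,
$$s=\varepsilon+1/n,\qquad L=\log(1/s),\qquad \Lambda=-\log(1-\gamma).$$

For $\theta\in\{\mu,\Sigma,\rho\}$, the minimax error is
$$\mathcal M(\theta)=\inf\Big\{t:\ \inf_{\hat\theta}\ \sup\ \mathbb P\big(\|\hat\theta-\theta\|_{\max}>t\big)\le\tfrac14\Big\},$$
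where $\|\cdot\|_{\max}$ is the largest absolute entry. The supremum is over the parameters, the contaminations, and the mechanisms in the given class that satisfy (1) or (2). Estimators may depend on $\gamma$ and $\varepsilon$.

### 2.2 The midrange estimator

The upper bounds come from a pairwise estimator that makes no use of MAR. It adapts the minimum distance approach of Ma et al. (2024), with relative tolerances so as to reach the exact constants.

Let $\mathcal S$ consist of the sets $\{g>0\}\subset\mathbb R^2$, where $g$ is a polynomial of degree at most 2. For a pair $j\neq k$, let $Q_n(S)$ be the fraction of all $n$ rows in which both cells are recorded and $(Z_j,Z_k)\in S$. For a nondegenerate bivariate normal law $P$ with variances at most 1, put $\underline P(S)=(1-\gamma)P(S)$ under (1) and $\underline P(S)=P(S)-\gamma$ under (2). We call $P$ *compatible* if
$$(1-1/L)\,\underline P(S)-u\ \le\ Q_n(S)\ \le\ (1+1/L)\,P(S)+u\quad\text{for all }S\in\mathcal S.\tag{3}$$
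Here $u=C_0(\varepsilon+L\log(np)/n)$, with $C_0$ a large absolute constant.

Each mean, variance, covariance and correlation is estimated by the midpoint of its range over the compatible laws. For a mean or a variance we use any fixed pair containing that variable. If no law is compatible, the estimate is zero.

### 2.3 A least favorable pair

For an integer $m$ and $K\ge1$, a *block* is a vector
$$U_b\sim N_m\big(0,(I+K\mathbf 1\mathbf 1^T)^{-1}\big)=N_m\Big(0,\ I-\frac{K}{1+Km}\mathbf 1\mathbf 1^T\Big).$$
Its *score* $W_b=\sqrt K\sum_iU_{bi}$ has variance $Km/(1+Km)$. If cell $j$ is withheld, then
$$\mathbb E[W_b\mid U_{b,-j}]=\frac{\sqrt K}{1+K}\sum_{i\ne j}U_{bi},\qquad \operatorname{Var}(W_b\mid U_{b,-j})=\frac K{1+K}.\tag{4}$$
The conditional mean therefore has variance at most $1/K$. For large $K$, withholding any one of the $m$ cells hides the score almost entirely.

Take independent blocks and two further independent standard normal variables $V$ and $\zeta$. For constants $\alpha_0,\alpha_1$ and weights $w_b$, put
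$$A=\alpha_0+\alpha_1V,\qquad D=A+\sum_bw_bW_b,\qquad Y=\frac{\pm D+\zeta/L}{\sqrt{\operatorname{Var}D+L^{-2}}}.\tag{5}$$
The row is $X=(Y,X_0)$ with $X_0=(V,U_1,U_2,\dots)$. If needed, it is padded to length $p$ with independent standard normal cells that are always observed. The two signs give two admissible laws $P_+$ and $P_-$, under which $X_0$ has the same distribution.

The idea is to reveal $Y$ together with a set of cells for which the conditional mean of $D$ is almost zero. Such a row says almost nothing about the sign. If no such set is found, the mechanism withholds $Y$.

In a sequential search the conditional mean behaves like a Brownian motion started at $A$. Stopping it at zero is the reflection coupling (Lindvall and Rogers, 1986). That coupling is maximal, which explains why the MNAR constants appear. A non-sequential search can choose among exponentially many sets, and needs only $O(L)$ variables.

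## 3 Large-sample properties

In this section $\gamma$ is fixed, $n\to\infty$, $\varepsilon=\varepsilon_n\to0$, and $p=p_n$ satisfies $\log\log p=o(\log n)$. We write $a\sim b$ when $a/b\to1$.

**Theorem 1.** *Assume uniform positivity (1) and $p/L\to\infty$. For each of the classes MAR and MNAR,*
$$\mathcal M(\mu)\sim\frac{\Lambda}{\sqrt{8L}},\qquad \mathcal M(\Sigma)\sim\mathcal M(\rho)\sim\frac{\Lambda}{2L}.$$
*If $p\ge L^7$, the same holds for SEQ.*

Under the weaker positivity condition, uniformly consistent estimation is impossible.

**Theorem 2.** *Assume average positivity (2) and $p/L\to\infty$. For each of the classes MAR and MNAR,*
$$\mathcal M(\mu)\to\Phi^{-1}\Big(\frac{1+\gamma}2\Big),\qquad \mathcal M(\rho)\to\sin\frac{\pi\gamma}2.$$
*If $p\ge L^7$, the same holds for SEQ.*

In both theorems the midrange estimator attains the stated error. Each lower bound uses two normal laws, one mechanism common to both, and at most casewise contamination. The lower bounds therefore hold even when the mechanism is known.

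For $\gamma=0.2$, the limits in Theorem 2 are $0.253$ for a mean and $0.309$ for a correlation. The limit for the mean is Huber's (1964) minimax bias for a fraction $\gamma/(1+\gamma)$ of outliers. In this sense, cells missing at random can do as much harm as a comparable number of outliers.

The next theorem shows that the condition on the dimension has the right order.

**Theorem 3.** *There are $c,C>0$, depending only on $\gamma$, such that the following hold for the class MAR and all large $n$.*

*(a) If $p\le cL$, then under (1) or (2) the errors $\mathcal M(\mu)$, $\mathcal M(\Sigma)$ and $\mathcal M(\rho)$ are at most $s^{1/5}$.*

*(b) If $p\ge CL$, then the errors in Theorems 1 and 2 are at least half the values given there.*

Without outliers, the sample size at which MAR is guaranteed to give polynomial rates is thus exponential in $p$. With outliers no sample size may be enough, since $L\le\log(1/\varepsilon)$. An outlier fraction as small as $e^{-p/C}$ already places the problem in case (b).

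For quantities that involve many entries the effect is stronger. Centofanti et al. (2025) measure performance by
$$\mathrm{KL}(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-p-\log\det(\hat\Sigma\Sigma^{-1}).$$

**Corollary 1.** *Let $p/L\to\infty$. There are two centered normal laws, one MAR mechanism satisfying (1), and a linear combination $D$ of variables $2,\dots,p$ with the following properties. The correlation between the first variable and $D$ tends to $+1$ under one law and to $-1$ under the other. With suitable contaminations of size at most $\varepsilon$, the total variation distance between the laws of the two samples tends to 0.*

*Consequently, for every positive definite estimator and every fixed $M$, the worst-case probability that $\mathrm{KL}(\hat\Sigma,\Sigma)>M$ is at least $1/2-o(1)$.*

## 4 Conclusions

We have determined the asymptotic minimax errors of normal means and correlations in the presence of missing and outlying cells, and those of covariances under uniform positivity. When $p/L\to\infty$ they are the same under MAR and MNAR.

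The lower bounds apply to every method, including maximum likelihood, multiple imputation and cellRCov. They do not conflict with existing theory in fixed dimension or under MCAR. They do show that a polynomial-rate guarantee in high dimensions needs more than MAR and pairwise positivity.

Our constructions leave room for assumptions such as a fixed fraction of complete rows, a parametric model for the mechanism, or a bounded condition number. We have not determined the exact limit of $\mathcal M(\Sigma)$ under (2), nor the critical dimension for sequential mechanisms.

# Supplementary Material

We write $\bar\Phi=1-\Phi$ and TV for total variation distance. Numbers of blocks, groups and stages are rounded up to integers.

## A Upper bounds

Consider two univariate normal laws with means $m_1,m_2$ and standard deviations $\sigma_1\le\sigma_2$. For each $t>0$ there is a half-line whose probabilities under these laws are
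$$\bar\Phi(t)\quad\text{and}\quad\bar\Phi(t-d),\qquad\text{where } d=\frac{|m_2-m_1|+(\sigma_2-\sigma_1)t}{\sigma_2}.\tag{A.1}$$
If $m_2\ge m_1$ it is $(m_1+\sigma_1t,\infty)$, and otherwise it is $(-\infty,m_1-\sigma_1t)$.

**Lemma 1.** *Let $P,P'$ be nondegenerate bivariate normal laws with variances at most 1, and let $\tau=\mathrm{TV}(P,P')$. Their means and correlations satisfy*
$$2\Phi(|\mu_j-\mu_j'|/2)-1\le\tau,\qquad|\rho_{12}-\rho_{12}'|\le2\sin(\pi\tau/2).$$

**Proof.** For the first inequality, use the half-plane cut at $(\mu_j+\mu'_j)/2$.

For the second, let $g,g'$ be the centered densities. The function $v\mapsto\int\min\{g(x),g'(x-v)\}\,dx$ is even. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). It is thus maximal at 0, so centering both laws does not increase their distance.

For a centered law, $\mathbb P(X_1X_2>0)=1/2+\arcsin(\rho_{12})/\pi$. Hence $|\arcsin\rho_{12}-\arcsin\rho'_{12}|\le\pi\tau$, which gives the claim. ∎

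**Proposition 1.** *In the setting of Section 3, the errors of the midrange estimator are at most $1+o(1)$ times the values in Theorems 1 and 2, with probability tending to 1 uniformly over MNAR.*

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathbb S$, with probability at least $1-2/n$ the empirical and true probabilities of all its events satisfy
$$|Q_n-Q|\le v\sqrt{\max(Q,Q_n)},\qquad v^2=4\log(4n\,\mathbb S(2n))/n.$$
It follows that $|Q_n-Q|\le v\sqrt Q+v^2\le Q/L+(L+1)v^2$.

The class $\mathcal S$ has VC dimension at most 6, so over all pairs $\mathbb S(2n)\le p^2(2n+1)^6$. Contamination changes each probability by at most $2\varepsilon$. Before contamination, that probability lies between $\underline P(S)$ and $P(S)$, where $P$ is the true law of the pair. Hence all true bivariate laws are compatible. Each error is then at most half the largest difference between two compatible laws $P,P'$.

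Under (2), the inequalities (3) give $P'(S)-P(S)\le\gamma+o(1)$ on $\mathcal S$. The set where one normal density exceeds another belongs to $\mathcal S$. Thus $\mathrm{TV}(P,P')\le\gamma+o(1)$, and Lemma 1 gives the result.

Under (1), define $t$ by $\bar\Phi(t)=Lu$. Since $\log\log p=o(\log n)$, we have $Lu=s^{1+o(1)}$, so $t\sim\sqrt{2L}$. Apply (A.1) to any nonzero linear combination of the two variables. By (3),
$$\bar\Phi(t-d)\le e^{\Lambda+o(1)}\bar\Phi(t).$$
Since $(\log\bar\Phi)'(y)\le-y$, the left side is at least $\bar\Phi(t)\exp\{(t-1)\min(d,1)\}$. Hence $d\le(\Lambda+o(1))/t$.

For a single variable, this bounds the difference of the means by $(\Lambda+o(1))/\sqrt{2L}$, as required. For any linear combination, it shows that the logarithms of the two variances differ by at most $\kappa=(\Lambda+o(1))/L$.

Let $v_\pm$ be the variances of $X_j\pm X_k$. Since $\Sigma_{jk}=(v_+-v_-)/4$ and $v_++v_-\le4$, the two covariances differ by at most $\kappa+O(\kappa^2)$. The same bound holds for the variances.

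For the correlation, first rescale the variables to have unit variance under $P$. Under both laws we then have $\rho_{jk}=\tanh\{\frac12\log(v_+/v_-)\}+O(\kappa^2)$. As $\tanh$ is 1-Lipschitz, the correlations differ by at most $\kappa+O(\kappa^2)$. ∎

## B Construction of the mechanisms

We work with the model (5). A *steering rule* is a family of functions $q_r(x)\ge0$ of the value $x$ of $X_0$. It is indexed by sets $r$ of cells of $X_0$ that contain $V$. Each $q_r$ depends only on $x_r$, and $\sum_rq_r\le1$.

The *failure probability* of the rule is $f=1-\sum_rq_r$. The rule is *sequential* if $q_r(x)$ is the probability that a sequential inspection declares success with inspected set $r$. Put $\hat D_r=\mathbb E[D\mid X_{0,r}]$.

We call a sequence of rules *$\eta$-accurate* if
$$\sum_{r\not\ni i}q_r(x)\le\eta\ \text{ for all cells }i\text{ and all }x,\qquad \mathbb E\sum_rq_r(X_0)\,\mathbf 1\{|\hat D_r|>s^2\}=o(s).\tag{B.1}$$

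**Proposition 2.** *Let $2\eta\le\gamma$, and take an $\eta$-accurate sequence of rules. Suppose that either*

*(a) $\mathbb P(f(X_0)>\gamma-\eta)=o(s)$, or*

*(b) $\mathbb Ef(X_0)\le\gamma-\eta$.*

*Then there is an MAR mechanism, common to $P_+$ and $P_-$, that satisfies (1) in case (a) and (2) in case (b). It is sequential if the rule is. With suitable casewise contaminations, the total variation distance between the laws of the two samples tends to 0.*

**Proof.** Put $\beta=\gamma-\eta$ in case (a) and $\beta=1$ in case (b). The mechanism reveals

- the cells in $r$ and $Y$, with probability $q_r$;
- all cells except $Y$, with probability $\min(f,\beta)$;
- all cells, with probability $(f-\beta)_+$.

These probabilities do not involve $Y$, and each depends only on revealed cells. So the mechanism is MAR. Positivity follows from (B.1) by a union bound over the two cells. If the rule is sequential, then after a failure we inspect the rest of $X_0$ and then inspect $Y$ with probability $(1-\beta/f)_+$.

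Let $Q_\pm$ be the laws of the incomplete row. The pattern and the observed part of $X_0$ have the same joint law under both. Given these, with observed set $r\cup\{Y\}$, a fixed multiple of $Y$ has law $N(\pm\hat D_r,v_r)$ with a common variance $v_r\ge L^{-2}$. These two conditional laws are at distance at most $\min(1,L|\hat D_r|)$. Therefore
$$\mathrm{TV}(Q_+,Q_-)\le Ls^2+o(s)+\mathbb E(f-\beta)_+=o(s).$$

If $\varepsilon<1/n$, then $n\,\mathrm{TV}(Q_+,Q_-)=o(1)$ and no contamination is needed. If $\varepsilon\ge1/n$, then $\mathrm{TV}(Q_+,Q_-)\le\varepsilon$ for large $n$. The measure $(1-\varepsilon)\max(Q_+,Q_-)$ then has mass at most 1. Any probability measure dominating it is a casewise contamination of both laws, as in Chen et al. (2018). ∎

Our first rule withholds one cell per block. It relies on the exponentially fine spacing of random subset sums (Lueker, 1998; Borgs et al., 2001). The additional difficulty here is that the probabilities must be normalized without looking at the withheld cells.

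For $B$ blocks, an offset $z_0\in\mathbb R$, and a choice $J=(j_1,\dots,j_B)$ of withheld cells, put
$$\ell_J=z_0+B^{-1/2}\sum_b\sum_{i\ne j_b}U_{bi},\qquad z=m^{-B}\sum_J\ell_J=z_0+\frac{1-1/m}{\sqrt{KB}}\sum_bW_b.$$

**Proposition 3.** *For each $\eta\in(0,1)$ there are $m$, $B_0$ and $c>0$ such that the following holds for all $B\ge B_0$ and $K\ge1$. There are functions $q_J\ge0$, depending only on $z_0$ and the cells not withheld by $J$, such that:*

*(i) everywhere, $\sum_Jq_J\le1$ and $\sum_{J:\,j_b=i}q_J\le\eta$ for all $b,i$;*

*(ii) $q_J=0$ whenever $|\ell_J|>e^{-cB}$;*

*(iii) on an event of probability at least $1-e^{-cB}$, we have $\sum_Jq_J\ge e^{-z^2/2}-\eta$ for all $z_0$.*

**Proof.** *Step 1: the rule.* Let $\tilde U_{bi}$ be $U_{bi}$ minus its block average. For every $K$, the vector $\tilde U_b$ has the law of a centered standard normal sample of size $m$. Also
$$\ell_J=z-B^{-1/2}\sum_b\tilde U_{bj_b}.$$

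For a width $\delta$ chosen below, let $k(x)=\delta^{-1}(1-|x|/\delta)_+$. Its Fourier transform $\hat k(y)=\{\sin(\delta y/2)/(\delta y/2)\}^2$ lies in $[0,1]$ and has integral $2\pi/\delta$. Put
$$\varphi_b(t)=\frac1m\sum_ie^{-\mathrm it\tilde U_{bi}},\qquad\psi(y)=\prod_b\varphi_b(y/\sqrt B).$$
By Fourier inversion,
$$F:=m^{-B}\sum_Jk(\ell_J)=\frac1{2\pi}\int\hat k(y)e^{\mathrm iyz}\psi(y)\,dy.\tag{B.2}$$
Define
$$g_b^j(t)=\frac1{2m^2}\sum_{i,l\ne j}\{1-\cos t(U_{bi}-U_{bl})\},\qquad N_J=\frac1{2\pi}\int\hat k(y)\exp\Big\{-\sum_bg_b^{j_b}(y/\sqrt B)\Big\}dy,$$
and set
$$q_J=m^{-B}k(\ell_J)/N_J.$$
Neither $\ell_J$ nor $N_J>0$ involves a cell withheld by $J$.

For every $j$ we have $|\varphi_b|^2\le1-2g_b^j$. Hence $|\varphi_b|\le e^{-g_b^j}$ and $g_b^j\le1/2$. By (B.2), $F\le\min_JN_J$, so $\sum_Jq_J\le1$.

Averaging $k(\ell_J)$ only over those $J$ with $j_b=i$ replaces one factor of $\psi$ by a number of modulus 1. That average is therefore at most $\sqrt e\,\min_JN_J$, and $\sum_{J:j_b=i}q_J\le\sqrt e/m$. This proves (i) when $m\ge2/\eta$.

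*Step 2: a good event.* Fix $\vartheta\in(0,1/2)$. Put $g_b^*=\min_jg_b^j$ and $\hat\sigma_b^2=m^{-1}\sum_i\tilde U_{bi}^2$. We claim that for $m$ large there are $t_0>0$ and $\chi\in(0,1)$ such that, with $\delta=\chi^{B/3}$, the following fail with probability exponentially small in $B$:
$$\sum_bg_b^*(t)\ge(1-\vartheta)Bt^2/2\quad\text{for all }|t|\le t_0,\tag{B.3}$$
$$\int_{|y|>t_0\sqrt B}\hat k(y)\exp\Big\{-\sum_bg_b^*(y/\sqrt B)\Big\}dy\le\delta,\tag{B.4}$$
$$\max_{b,i}|\tilde U_{bi}|\le\vartheta\sqrt B,\qquad\Big|\frac1B\sum_b\hat\sigma_b^2-1\Big|\le\vartheta.\tag{B.5}$$

For (B.3), let $\omega_b$ be the range of block $b$, and put
$$v_b=\min_j\frac1{2m^2}\sum_{i,l\neq j}(U_{bi}-U_{bl})^2\ \ge\ \hat\sigma_b^2-\omega_b^2/m.$$
Then $\mathbb Ev_b\ge1-O(\log m/m)$. Choose $m\ge\max(4,2/\eta,2/\vartheta)$, and then $\omega$, so that $\mathbb E[v_b\mathbf 1\{\omega_b\le\omega\}]\ge1-\vartheta/3$. By Hoeffding's inequality, the average of these bounded variables is at least $1-\vartheta/2$, except with exponentially small probability. Now use $1-\cos x\ge(x^2/2)(1-x^2/12)$, with $t_0^2\omega^2/12\le\vartheta/2$.

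For (B.4), any $j$ spares one of the pairs $\{1,2\}$ and $\{3,4\}$. Thus $m^2g_b^*(t)$ is at least the minimum of two independent copies of $1-\cos t(U_{b1}-U_{b2})$. For $|t|\ge t_0$ each copy has mean at least $2a:=1-e^{-t_0^2}$, so it is at least $a$ with probability at least $a/2$. Hence
$$\mathbb Ee^{-g_b^*(t)}\le\chi:=1-\frac{a^2}4\big(1-e^{-a/m^2}\big).$$
The integral in (B.4) then has expectation at most $2\pi\chi^B/\delta=2\pi\delta^2$, and Markov's inequality applies.

Finally, (B.5) follows from normal and chi-squared tail bounds. This proves the claim. Property (ii) holds because $k$ is supported on $[-\delta,\delta]$.

*Step 3: the success probability.* Work on the good event. By (B.3) and (B.4),
$$\max_JN_J\le\{2\pi(1-\vartheta)\}^{-1/2}+\delta.$$
Taylor's formula gives
$$|\varphi_b(t)-e^{-\hat\sigma_b^2t^2/2}|\le|t|^3\hat\sigma_b^2\max_i|\tilde U_{bi}|/6+t^4\hat\sigma_b^4/8.$$
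Summing over $b$ and using (B.5),
$$|\psi(y)-e^{-y^2/2}|\le\vartheta|y|^3+\vartheta^2y^4+\vartheta y^2.$$
We use this bound for $|y|\le\vartheta^{-1/8}$, and (B.3) and (B.4) for larger $|y|$. As $B\to\infty$,
$$\int|\hat k(y)\psi(y)-e^{-y^2/2}|\,dy\le6\sqrt\vartheta+2\int_{|y|>\vartheta^{-1/8}}e^{-y^2/4}dy+o(1).$$
By (B.2), the right side also bounds $|F-e^{-z^2/2}/\sqrt{2\pi}|$, uniformly in $z_0$. Since $\sum_Jq_J\ge F/\max_JN_J$, property (iii) follows for $\vartheta$ small and $B$ large. ∎

The sequential rule needs a crossing estimate that holds for fixed values of the cells.

**Lemma 2.** *Let $a$ and $\xi_1,\dots,\xi_N$ be numbers depending on $L$, and put $w=\sum_b\xi_b$. Suppose that $\sum_b\xi_b^2\to1$, that $\sqrt L\max_b|\xi_b|\to0$, and that $a\sqrt L$ and $w/\sqrt L$ are bounded. Add the $\xi_b$ to $a$ in uniformly random order. The probability that the partial sums never reach or cross zero is at most $1-e^{-2(aw)_+}+o(1)$.*

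**Proof.** By symmetry and passage to subsequences, assume $a\ge0$, $a\sqrt L\to a_\infty$ and $w/\sqrt L\to w_\infty$. Generate the order by independent uniform times $t_b\in[0,1]$, and put
$$S(\tau)=\sqrt L\Big(a+\sum_b\xi_b\mathbf 1\{t_b\le\tau/L\}\Big).$$
The mean of $S(\tau)$ tends to $a_\infty+w_\infty\tau$, and its covariance function tends to $\min(\tau,\tau')$. The summands are independent and uniformly small. By Lindeberg's theorem, the finite-dimensional laws converge to those of a Brownian motion with start $a_\infty$ and drift $w_\infty$.

The upper limit of our probability is thus at most the probability that this process is nonnegative on any given finite set of times. Letting these sets increase to a dense subset of $[0,\infty)$ gives the classical value $1-e^{-2(a_\infty w_\infty)_+}$. ∎

The lemma applies to every sequence satisfying its conditions. Its error term is therefore uniform over any family in which those conditions hold uniformly.

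**Proposition 4.** *Fix $\eta\in(0,1)$. There is a model (5) with $O(L^6)$ variables, in which $D=A+W+W'$ for independent centered normal $V,W,W'$ with $\operatorname{Var}W\le1$, $\operatorname{Var}W\to1$ and $\operatorname{Var}W'\to0$. It has an $\eta$-accurate sequential rule with the following properties.*

*(a) If $\alpha_0,\alpha_1$ are fixed, then $\limsup\mathbb Ef\le\mathbb P(|\zeta|<|A|)$.*

*(b) If $\alpha_0=O(L^{-1/2})$ and $\alpha_1=O(L^{-1})$, then $f\le1-e^{-2(AW)_+}+3\eta$ outside an event of probability $o(s)$.*

**Proof.** *Step 1: the rule.* Take $m=\lceil1/\eta\rceil$ and $K=L^3$. There are $N_0=L^6$ *coarse* blocks of weight $N_0^{-1/2}$, whose weighted scores sum to $W$.

There are also $G=L^2$ groups of *fine* blocks, whose weighted scores sum to $W'$. Each group has stages $\nu=1,\dots,4L$. Stage $\nu$ has $N=L^3$ blocks of weight $2^{-\nu}N_0^{-1/2}$. Thus $\operatorname{Var}W'\le GN/N_0\to0$.

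Write $\hat D$ for the conditional mean of $D$ given the cells inspected so far. The rule has three phases.

1. Choose one cell in each block, uniformly and independently, and call this choice $J$. Inspect all other cells of $X_0$.
2. Inspect the remaining coarse cells in random order until $\hat D$ reaches or crosses zero.
3. Choose one group at random. For each of its stages in turn, inspect the remaining cells in a fixed order until $\hat D$ again reaches or crosses zero.

The rule fails if phase 2, or a stage of phase 3, runs out of cells first. Whatever the values in the row, a cell stays uninspected with probability at most $1/m\le\eta$.

By (4), inspecting the last cell of block $b$ changes $\hat D$ by a step $\xi_b\sim N(0,w_b^2K/(1+K))$. Given $J$, the steps are independent of each other and of the cells seen in phase 1.

*Step 2: accuracy.* Let $\mathcal G$ be the event that

- after phase 1, $|\hat D-A|\le3/L$;
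- the coarse steps satisfy $|\sum\xi_b-W|\le3/L$ and $|\sum\xi_b^2-1|\le1/L$;
- all steps satisfy $|\xi_b|\le2\sqrt L\,w_b$.

The variables $\hat D-A$ and $\sum\xi_b-W$ are centered normal with variance at most $2/K$. Normal and chi-squared tail bounds give
$$\mathbb P(\mathcal G^c)=O(L^6e^{-2L})=o(s).$$
On success, $|\hat D|$ is at most the largest step of the final stage. On $\mathcal G$ this is at most $2\sqrt L\,2^{-4L}\le s^2$ for large $L$. Hence the rule is $\eta$-accurate.

*Step 3: failure in phase 3.* Consider a Gaussian random walk with step variance $\sigma^2$, started at distance $d$ from zero. It fails to cross zero within $N$ steps with probability at most
$$\frac{d/\sigma+3\sqrt{\log N}}{\sqrt N}+\frac1N.\tag{B.6}$$
To see this, embed the walk in a Brownian motion. Except with probability $1/N$, the motion stays within $3\sigma\sqrt{\log N}$ of the latest value of the walk. The reflection principle then gives (B.6).

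Condition on phases 1 and 2, and suppose that phase 2 succeeded with $|\hat D|\le2\sqrt{L/N_0}$, as it does on $\mathcal G$ whenever it succeeds. In the first stage of a group, $d/\sigma=O(\sqrt L)$. In a later stage, $d$ is at most the largest step of the preceding stage, so $\mathbb E(d/\sigma)=O(\sqrt{\log N})$. By (B.6), a group fails with probability $O(L\sqrt{\log N/N})=o(1)$.

The groups are conditionally independent. Let $F$ be the fraction of groups that would fail if chosen, with $F=0$ if phase 2 fails. Hoeffding's inequality gives
$$\mathbb P(\mathcal G\cap\{F>\eta\})\le e^{-\eta^2G/2}=o(s).$$

*Step 4: proof of (a).* The walk in phase 2 starts at $A+o_P(1)$. Its $N_0\to\infty$ steps are independent of the start and have total variance tending to 1. By Donsker's theorem and the reflection principle,
$$\mathbb P(\text{phase 2 fails})\to\mathbb P(|\zeta|<|A|).\tag{B.7}$$
By Step 3, phase 3 fails with probability $o(1)$.

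*Step 5: proof of (b).* Put $\mathcal B=\mathcal G^c\cup\{F>\eta\}$, so that $\mathbb P(\mathcal B)=o(s)$. By Markov's inequality and normal tail bounds, outside a set of values $x$ of probability $o(s)$ we have
$$\mathbb P(\mathcal B\mid X_0=x)\le\eta\quad\text{and}\quad|V|,|W|\le2\sqrt L.$$
Fix such an $x$. For every $J$ for which $\mathcal G$ holds, Lemma 2 applies uniformly to phase 2, with $aw=AW+o(1)$. So for large $L$, phase 2 fails with probability at most $1-e^{-2(AW)_+}+\eta$. Outside $\mathcal B$, the randomly chosen group fails with probability at most $\eta$. Adding these three bounds proves (b). ∎

## C Lower bounds

Proposition 1 supplies the upper bounds in Theorems 1 and 2. For the lower bounds, suppose that Proposition 2 applies and that a parameter equals $\pm\alpha$ under $P_\pm$. Every estimator then has error at least $\alpha$ with probability at least $1/2-o(1)$ under one of the two laws. Hence $\mathcal M\ge\alpha$ for large $n$.

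In all the models below $\operatorname{Var}(D-A)\to1$. By (5),
$$\mathbb EY=\pm\frac{(1+o(1))\,\alpha_0}{\sqrt{1+\alpha_1^2}},\qquad\operatorname{Cov}(V,Y)=\operatorname{corr}(V,Y)=\pm\frac{(1+o(1))\,\alpha_1}{\sqrt{1+\alpha_1^2}}.\tag{C.1}$$

**Proof of Theorem 1.** Fix $0<\lambda<\lambda'<\Lambda$, and $\eta>0$ with $1-e^{-\lambda'}+4\eta\le\gamma$. We take
$$(\alpha_0,\alpha_1)=\Big(\frac\lambda{\sqrt{8L}},\,0\Big)\ \text{ for the mean},\qquad(\alpha_0,\alpha_1)=\Big(0,\,\frac\lambda{2L}\Big)\ \text{ for the covariance and correlation}.$$
It suffices to verify condition (a) of Proposition 2. The theorem then follows from (C.1) by letting $\lambda\uparrow\Lambda$.

*The class MAR.* Apply Proposition 3 with $B=\lceil2L/c\rceil$, weights $w_b=B^{-1/2}$, and $z_0=A(1+K)/\sqrt K$. This uses $O(L)$ variables. By (4), the conditional mean of $D$ is $\ell_J\sqrt K/(1+K)$, so the rule is $\eta$-accurate.

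By property (iii), outside an event of probability at most $s^2$, the inequality $f>\gamma-\eta$ implies $|z|>\sqrt{2\lambda'}$. The variable $z$ is normal, with
$$\mathbb Ez=\alpha_0\frac{1+K}{\sqrt K},\qquad\operatorname{Var}z\le\frac{\alpha_1^2(1+K)^2+1}K.$$
Take $K=4L/\lambda$ for the mean and $K=2L/\lambda$ for the covariance. In both cases
$$|\mathbb Ez|+\sqrt{2L\operatorname{Var}z}\le\sqrt{2\lambda}+o(1).$$
Hence $\mathbb P(|z|>\sqrt{2\lambda'})=o(e^{-L})=o(s)$, as required.

*The class SEQ.* By Proposition 4(b), it suffices to show that $\mathbb P(2AW>\lambda')=o(s)$. For the mean, this event is $W>(\lambda'/\lambda)\sqrt{2L}$. For the covariance, $VW\le(V+W)^2/4$ shows that it implies $(V+W)^2/2>2L\lambda'/\lambda$. Both $W$ and $(V+W)/\sqrt2$ are centered normal with variance at most 1, so both probabilities are $o(s)$. ∎

**Proof of Theorem 2.** Fix $0<\gamma'<\gamma$, and $\eta>0$ with $\gamma'+3\eta\le\gamma$. Take
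$$(\alpha_0,\alpha_1)=\Big(\Phi^{-1}\Big(\frac{1+\gamma'}2\Big),\,0\Big)\ \text{ for the mean},\qquad(\alpha_0,\alpha_1)=\Big(0,\,\tan\frac{\pi\gamma'}2\Big)\ \text{ for the correlation}.$$
In both cases $\mathbb P(|\zeta|<|A|)=\gamma'$. It suffices to verify condition (b) of Proposition 2, use (C.1), and let $\gamma'\uparrow\gamma$. For SEQ, that condition follows from Proposition 4(a).

For MAR with $O(L)$ variables we combine the two rules. Take $m$ and $c$ from Proposition 3, and put $K=L^{1/4}$ and $h=L^{-1/4}$. Use $N_0=L$ coarse blocks of weight $N_0^{-1/2}$, and $B=\lceil2L/c\rceil$ further blocks of weight $hB^{-1/2}$.

Run phases 1 and 2 of the sequential rule on $V$ and the coarse blocks only. The argument for (B.7) needs only $N_0,K\to\infty$, so they fail with probability $\gamma'+o(1)$. On success, the conditional mean $a_*$ is bounded in absolute value by the largest step, which is $O_P(\sqrt{\log L/L})$.

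Now apply Proposition 3 to the further blocks, with
$$z_0=\frac{a_*(1+K)}{h\sqrt K}.$$
This offset depends only on inspected cells, so the combination is a steering rule. The final conditional mean is $h\ell_J\sqrt K/(1+K)$, so the rule is $\eta$-accurate.

Finally, $z_0=O_P(L^{-1/8}\sqrt{\log L})$ and $z-z_0=O_P(K^{-1/2})$. Thus $z\to0$ in probability, and property (iii) gives $\mathbb Ef\le\gamma'+\eta+o(1)\le\gamma-\eta$. ∎

**Proof of Corollary 1.** Use the MAR pair for the covariance from the proof of Theorem 1. Both laws are centered, and $\operatorname{corr}(Y,D)\to\pm1$ by (5). Proposition 2 gives the statement about the samples.

The event $\{YD>0\}$ has probability tending to 1 under $P_+$ and to 0 under $P_-$. Any law $N(0,\hat\Sigma)$ gives mass at least $1/2$ to this event or to its complement. Since $\mathrm{KL}(\hat\Sigma,\Sigma)$ is twice the divergence of $N(0,\hat\Sigma)$ from $N(0,\Sigma)$, the data processing inequality gives
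$$\inf_{\hat\Sigma}\ \max_\pm\ \mathrm{KL}(\hat\Sigma,\Sigma_\pm)\to\infty.$$
So for large $n$ the two events $\{\mathrm{KL}(\hat\Sigma,\Sigma_\pm)\le M\}$ are disjoint. One of them has probability at most $1/2+o(1)$ under its own law. ∎

## D The critical dimension

**Proof of Theorem 3.** For (b), use the MAR constructions of Section C, with fixed $\lambda$ and $\gamma'$ close enough to $\Lambda$ and $\gamma$. They need at most $CL$ variables, where $C$ depends only on $\gamma$.

For (a) it suffices to treat (2). We use bounded transforms of likelihood ratios, in the manner of Baraud et al. (2017). Let $\theta=(\mu,\Sigma)$ be the true parameter. Write $\phi_{\theta,r}$ for the density of $X_r$, with $\phi_{\theta,\emptyset}=1$, and put
$$a_{\theta\theta'}(r,x_r)=\frac{\phi_{\theta',r}-\phi_{\theta,r}}{\phi_{\theta',r}+\phi_{\theta,r}}=\tanh(\ell_r/2),\qquad \ell_r=\log\frac{\phi_{\theta',r}}{\phi_{\theta,r}}.$$
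This function does not involve the mechanism.

Under MAR, the law $Q_\theta$ of $X^*$ has density $\pi_r(x_r)\phi_{\theta,r}(x_r)$. Define $Q_{\theta'}$ with the same mechanism, and write $a=a_{\theta\theta'}$. Both laws have mass 1, so $\int a\,d(Q_\theta+Q_{\theta'})=0$. Also $\int a\,d(Q_{\theta'}-Q_\theta)=\int a^2\,d(Q_\theta+Q_{\theta'})$. Hence
$$\int a\,dQ_\theta\le-\frac12\int a^2\,dQ_\theta.\tag{D.1}$$

The functions $(r,x_r)\mapsto\ell_r(x_r)$ lie in a vector space of dimension at most $d=2^p(p+1)^2$. The functions $a$ therefore form a bounded VC-subgraph class of index at most $d+2$, whose expected uniform deviation is $O(\sqrt{d/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Contamination changes their expectations by at most $2p\varepsilon$.

So with probability at least $3/4$, all their sample means $P_na$ are within $\kappa=C_1^p\sqrt s$ of their $Q_\theta$-expectations, where $C_1$ is an absolute constant. We work on this event.

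Let $\hat\theta$ be any admissible parameter with $\sup_{\theta'}P_na_{\hat\theta\theta'}\le\kappa$. By (D.1) the true parameter qualifies. Since $a_{\hat\theta\theta}=-a_{\theta\hat\theta}$, a second use of (D.1) gives
$$\int a_{\theta\hat\theta}^2\,dQ_\theta\le4\kappa.\tag{D.2}$$

Fix a pair $j,k$, and let $\tau$ be the total variation distance between its laws under $\theta$ and $\hat\theta$. We may assume $\tau>0$. By (2), some pattern $r\supset\{j,k\}$ has probability $w\ge(1-\gamma)2^{-p}$. With $\theta'=\hat\theta$ and expectations under $\theta$,
$$\|\ell_r\|_2\ge\mathbb E(1-e^{\ell_r})_+\ge\tau.$$

A nonzero polynomial $\ell$ of degree at most 2 in a normal vector satisfies $\mathbb P(|\ell|\le t\|\ell\|_2)\le C_2\sqrt t$ for all $t>0$, with an absolute constant $C_2\ge1$ (Carbery and Wright, 2001). Take $t=(w/2C_2)^2$. The event $\{R=r,\ |\ell_r|>t\tau\}$ then has probability at least $w/2$. Since $\tanh x\ge x/2$ on $[0,1]$, inequality (D.2) gives
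$$\frac w2\Big(\frac{t\tau}4\Big)^2\le4\kappa.$$
Hence $\tau\le C_3^p\,s^{1/4}$ for all pairs, where $C_3$ depends only on $\gamma$.

For $p\le cL$ with $c$ small, this bound is $o(s^{1/5})$. By Lemma 1, the errors of the means and correlations are $O(\tau)$. By (A.1) with $t=1$, so are the errors of the standard deviations, and hence those of the covariances. ∎
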